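\documentclass[11pt]{article}

\usepackage[a4paper,margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{enumitem,cite}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}[section]

\allowdisplaybreaks[2]
\newcommand{\R}{\mathbb R}
\newcommand{\CC}{\mathbb C}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\cL}{\mathcal L}
\newcommand{\cE}{\mathcal E}
\newcommand{\cO}{\mathcal O}
\newcommand{\Gap}{\mathcal G}
\newcommand{\trans}{\mathsf T}

\title{Asymptotically sharp exponents for accelerated primal-dual dynamics and algorithms with freely growing dual scales}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this paper, we determine how much the inertial primal-dual dynamics and algorithm of Zhang, Xiao and He can gain when the growth restriction on their dual scale is removed. Let the primal potential be $\mu$-strongly convex with an $L$-Lipschitz gradient, let $\kappa=L/\mu$, and let $s\le1/L$ be the stepsize. The known gap estimates are $\cO(e^{-\lambda\sqrt\mu t})$ and $\cO((1-\sqrt{\mu s})^{\lambda k})$ with $\lambda=1$, whereas the uncoupled dynamics reach $\lambda=4/3$. We prove that the best exponent guaranteed by a scale is $\lambda=1+(c_*+o(1))/\sqrt\kappa$ as $\kappa\to\infty$, both in continuous time and, uniformly in $s$, in discrete time. The constant $c_*$ is the value of an explicit Fourier extremal problem and satisfies $1/2<c_*\le1/\sqrt\pi$. The square of the largest previously admissible scale attains this expansion. The matching lower bound covers every scale that is bounded away from zero and, in continuous time, has a Lipschitz reciprocal. For each such scale it is realized by one trajectory of a finite-dimensional problem whose two potentials are strongly convex with Lipschitz gradients. For large $\kappa$, planar problems already force $\lambda\le1+\log\kappa/(8\sqrt\kappa)$.
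\end{abstract}

\section{Introduction}\label{sec:intro}

In this paper, we study worst-case convergence rates for the bilinear saddle point problem
\begin{equation}\label{eq:prob}
 \min_{x\in\R^{n_1}}\max_{y\in\R^{n_2}}\cL(x,y)=F(x)+\ip{Ax}{y}-G(y),
\end{equation}
where $F$ is $\mu$-strongly convex with an $L$-Lipschitz gradient and $G$ is convex. We write $\kappa=L/\mu$. Linear constraints and composite objectives both lead to this model. Given a saddle point $(x^*,y^*)$, accuracy is measured by the gap
\[
 \Gap(x,y)=\cL(x,y^*)-\cL(x^*,y)\ge\frac\mu2\norm{x-x^*}^2 .
\]
Zhang, Xiao and He \cite{ZXH} introduced the dynamical system
\begin{equation}\label{eq:ode}
 \left\{\begin{aligned}
 &\ddot x+2\sqrt\mu\,\dot x+\nabla F(x)+A^\trans\Big(y+\frac{\dot y}{\sqrt\mu}\Big)=0,\\
 &\ddot y+\sqrt\mu\,\dot y+\beta(t)\Big[\nabla G(y)-A\Big(x+\frac{\dot x}{\sqrt\mu}\Big)\Big]=0,
 \end{aligned}\right.
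\end{equation}
and a discretization with stepsize $s\le1/L$ and scale $\beta_k$, recalled in Section~\ref{sec:disc}. With $\tau=\sqrt{\mu s}$, they bounded the gap by $\cO(1/\beta(t))$ and $\cO(1/\beta_k)$ under the growth restrictions
\begin{equation}\label{eq:growth}
 0\le\dot\beta(t)\le\sqrt\mu\,\beta(t),\qquad (1-\tau)\beta_k\le\beta_{k-1}.
\end{equation}
The largest such scales give
\begin{equation}\label{eq:rates}
 \Gap(x(t),y(t))=\cO\big(e^{-\lambda\sqrt\mu t}\big),\qquad
 \Gap(x_k,y_k)=\cO\big((1-\tau)^{\lambda k}\big)
\end{equation}
with $\lambda=1$. We call $\lambda$ the \emph{exponent}, and we ask how large it can be made once \eqref{eq:growth} is dropped.

\subsection{Worst-case rates in convex optimization}

For $A=0$, the primal equation in \eqref{eq:ode} is the critically damped heavy-ball system, and the primal iteration is Nesterov's method. The classical analysis gives $\lambda=1$ \cite{Nesterov}, but this is not the true worst case. Aujol, Dossal and Rondepierre \cite{ADR} proved $F(x(t))-\min F=\cO(e^{-\frac43\sqrt\mu t})$ for this system. Pasechnyuk-Vilensky and Tak\'a\v c \cite{PTexact} showed that the corresponding distance rate is exact over the class of strongly convex functions. Pokutta and Stellato \cite{PS} characterized the worst-case asymptotic rate of Nesterov's method by an optimization problem over measures. Other methods have larger exponents; see \cite{VFL} and, for composite problems, \cite[Remark~2.7]{CSR}.

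Our tools come from this line of work. Convex interpolation \cite{THG,AM} turns a prescribed trajectory into a problem instance. Goujaud, Taylor and Dieuleveut \cite{GTD} applied it to rotating trajectories, and superpositions of rotating waves appear in \cite{PTtwo,PS}. The use of convexity inequalities between different times in the frequency domain goes back to Zames and Falb \cite{ZF}; see also \cite{LRP}.

\subsection{Dual scaling for bilinear saddle point problems}

Without coupling, a faster scale does improve \eqref{eq:rates} substantially. Take $A=0$ and $\beta(t)=e^{2\sqrt\mu t}$. A change of time, as in \cite{ABHN}, turns the dual equation into the system with vanishing damping $2/t$, whose values decay like $t^{-4/3}$ \cite{AAD,ACR}. Together with \cite{ADR}, this gives the exponent $4/3$ for the whole gap.

For coupled problems and large $\kappa$, these results leave the best exponent of \eqref{eq:ode} anywhere between $1$ and $4/3$. The uncoupled examples cannot decide the matter, because the extrapolated velocities play no role in them. Such extrapolations are standard in accelerated primal-dual dynamics \cite{HF,ZXH}, where they cancel the bilinear terms in the energy. We show that they also limit the rate.

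\subsection{Main contributions}

Our results involve a constant $c_*\in(1/2,1/\sqrt\pi\,]$, defined in \eqref{eq:cstar}. They concern the methods of \cite{ZXH} and are not oracle complexity bounds.

\begin{enumerate}[label=(\roman*),leftmargin=*]
\item \textbf{The exponent of the dynamical system.}
Among all scales for which $1/\beta$ is bounded and Lipschitz, the best guaranteed exponent of \eqref{eq:ode} is
\begin{equation}\label{eq:main}
 1+\frac{c_*+o(1)}{\sqrt\kappa},\qquad\kappa\to\infty .
\end{equation}
The scale $\beta_0e^{2\sqrt\mu t}$ attains this expansion. The lower bound holds for the squared primal distance along a single trajectory, even when $G$ is strongly convex with a Lipschitz gradient. For large $\kappa$, an example with $n_1=n_2=2$ has exponent $1+\log\kappa/(8\sqrt\kappa)$. For every $\kappa>1$, sufficiently fast scales guarantee the exponent $1+\sqrt\kappa-\sqrt{\kappa-1}$.

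\item \textbf{The exponent of the algorithm.}
Among all scales with $\inf_k\beta_k>0$, the best guaranteed exponent is again \eqref{eq:main}, with the same constant and uniformly in $0<s\le1/L$. The scale $\beta_0(1-\tau)^{-2k}$ attains this expansion for possibly nonsmooth $G$. The planar example carries over as well.
\end{enumerate}

\subsection{Organization of the paper}

Section~\ref{sec:cont} introduces the extremal problem and proves both bounds for the dynamical system. Section~\ref{sec:disc} transfers them to the algorithm. Section~\ref{sec:concl} lists the questions that remain open.

\section{Continuous-Time Dynamical System}\label{sec:cont}

In this section, we define $c_*$, improve the gap estimate for rapidly growing scales, and construct slow trajectories that match the improvement.

\subsection{Preliminaries and an extremal problem}

\begin{assumption}\label{ass:cont}
The function $F$ is $\mu$-strongly convex and $\nabla F$ is $L$-Lipschitz, with $L>\mu>0$. The function $G$ is convex with a locally Lipschitz gradient. Problem \eqref{eq:prob} has a saddle point $(x^*,y^*)$.
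\end{assumption}

We consider \eqref{eq:ode} for $t\ge0$. A positive $C^1$ scale is called \emph{regular} if $1/\beta$ is bounded and Lipschitz. This includes all scales satisfying \eqref{eq:growth}, as well as $e^{\theta t}$ for every $\theta>0$, $e^{t^2}$ and $e^{e^t}$.

All proofs use the following normalization. Dividing $\cL$ by $\mu$ and rescaling time, we take $\mu=1$. Translating the variables and subtracting affine functions, we may assume that $(x^*,y^*)=(0,0)$ and that $F$ and $G$ attain the minimum value $0$ at the origin. Then $\Gap(x,y)=F(x)+G(y)$. Put
\[
 f=F-\tfrac12\norm{\cdot}^2,\qquad \ell=\sqrt{\kappa-1}.
\]
The function $f$ is convex with an $\ell^2$-Lipschitz gradient. With $f^*,G^*$ denoting Fenchel conjugates,
\begin{equation}\label{eq:conj}
 f\ge0,\qquad G\ge0,\qquad G^*\ge0,\qquad f^*\ge\frac{1}{2\ell^2}\norm{\cdot}^2 .
\end{equation}
Setting $u=x+\dot x$, $v=y+\dot y$, $\sigma=u+A^\trans y$, $g=\nabla f(x)$ and $\eta=\nabla G(y)$, we can write \eqref{eq:ode} as
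\begin{equation}\label{eq:sys}
 \dot x=u-x,\qquad\dot\sigma=-\sigma-g,\qquad\dot y=v-y,\qquad\eta=Au-\dot v/\beta .
\end{equation}

We will use two elementary inequalities. If $\dot z=w-z$, then Young's convolution inequality, applied to $e^{t/2}z$, gives
\begin{equation}\label{eq:filter}
 \int_0^\infty e^t\norm z^2dt\le2\norm{z(0)}^2+8\int_0^\infty e^t\norm w^2dt .
\end{equation}
If $x(t)\to0$, then
\begin{equation}\label{eq:hardy}
 \int_0^\infty e^t\norm{x+\dot x}^2dt\le\int_0^\infty e^t\norm{\dot x}^2dt .
\end{equation}
Indeed, the two integrands differ by $\frac d{dt}(e^t\norm x^2)$, and $e^T\norm{x(T)}^2\le\int_T^\infty e^t\norm{\dot x}^2dt$ by the Cauchy--Schwarz inequality.

A \emph{profile} is a function of the form
\[
 C(m)=\int_\R\frac{\sin(\omega m)}{\frac14+\omega^2}\,\rho(d\omega),\qquad m\in\R,
\]
where $\rho$ is a finite nonnegative measure. In the applications, $\rho$ is the power spectrum of a trajectory and $m$ is a time lag. Profiles are odd, bounded and of class $C^2$. They form a vector space, since reflecting $\rho$ changes the sign of $C$. Let $N(C)$ be the infimum of $\rho(\R)$ over all measures representing $C$; this is a seminorm. Define
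\begin{equation}\label{eq:Psi}
 \Psi_C(m)=C'(0)+e^{m/2}\big(\tfrac12C(m)-C'(m)\big)
 =\int_\R\int_0^me^{\xi/2}\sin(\omega\xi)\,d\xi\,\rho(d\omega).
\end{equation}
The two expressions agree because they vanish at $0$ and have the same derivative. We call $C$ \emph{admissible} if $\Psi_C\ge0$ on $[0,\infty)$, and we set
\begin{equation}\label{eq:cstar}
 c_*=\inf\big\{\tfrac12N(C):\ C\text{ is admissible and }C'(0)=1\big\}.
\end{equation}

\begin{lemma}\label{lem:cstar}
The infimum in \eqref{eq:cstar} is attained, and $1/2<c_*\le1/\sqrt\pi$. Every admissible profile satisfies $\Psi_C\ge0$ on all of $\R$.
\end{lemma}

\begin{proof}
For $d>0$, consider the Gaussian profile
\[
 E_d(m)=me^{-m^2/d^2}=\frac{d^3}{2\sqrt\pi}\int_0^\infty\omega e^{-d^2\omega^2/4}\sin(\omega m)\,d\omega .
\]
It satisfies $E_d'(0)=1$ and $N(E_d)\le(d/4+4/d)/\sqrt\pi$. Since $(1-m/2)e^{m/2}\le1$,
\begin{equation}\label{eq:gauss}
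 \Psi_{E_d}(m)=1-\Big(1-\frac m2-\frac{2m^2}{d^2}\Big)e^{m/2-m^2/d^2}
 \ge1-e^{-m^2/d^2}\ge\frac12\min\Big\{1,\frac{m^2}{d^2}\Big\}.
\end{equation}
Taking $d=4$ gives $c_*\le1/\sqrt\pi$.

Both $C'(0)=\int\omega(\frac14+\omega^2)^{-1}\rho(d\omega)$ and $\Psi_C(m)$ are integrals of continuous functions of $\omega$ that vanish at infinity. Hence a vague cluster point $\rho$ of a minimizing sequence of measures is a minimizer, with $\rho(\R)=2c_*$. We have $\omega\le\frac14+\omega^2$, with equality only at $\omega=1/2$. Thus $\rho(\R)\ge1$, and equality would force $\rho$ to be the unit mass at $1/2$. That measure has $\Psi_C(3\pi)=1-e^{3\pi/2}<0$, so $c_*>1/2$.

Finally, \eqref{eq:Psi} and integration by parts give, for $m\ge0$,
\[
 \Psi_C(-m)=\int_0^me^{-\xi}\Psi_C'(\xi)\,d\xi=e^{-m}\Psi_C(m)+\int_0^me^{-\xi}\Psi_C(\xi)\,d\xi\ge0 .\qedhere
\]
\end{proof}

The lower bounds require nearly optimal profiles with some slack. We call $C$ \emph{strictly admissible} if $\Psi_C(m)\ge\delta\min\{1,m^2\}$ on $\R$ for some $\delta>0$. The term $\Psi_C''(0)$ in the next lemma accounts for the discretization in Section~\ref{sec:disc}.

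\begin{lemma}\label{lem:approx}
For every $c>c_*$, there is a strictly admissible profile $C\in C_c^\infty(\R)$ with $C'(0)=1$ and $N(C)+\Psi_C''(0)<2c$.
\end{lemma}

\begin{proof}
We modify a minimizer of \eqref{eq:cstar} three times. Each step changes $C'(0)$, and increases $N(C)$, by arbitrarily small amounts. We divide by $C'(0)$ at the end.

\emph{Smoothing.} Let $k_d$ be the centered Gaussian density of variance $d^2$. Put $C_d=C*k_d$ and $B_0=e^{-m/2}\Psi_C\ge0$. The profile $C_d$ is represented by $e^{-d^2\omega^2/2}\rho$. The first formula in \eqref{eq:Psi} gives
\[
 \Psi_{C_d}(m)=e^{m/2}(B_0*k_d)(m)-(B_0*k_d)(0)\ge-(B_0*k_d)(0).
\]
The last quantity is $o(d)$ as $d\to0$, because $B_0(m)=o(|m|)$ near $0$ and $B_0$ grows at most exponentially. The second formula gives, for $|m|\le1$,
\[
 |\Psi_{C_d}(m)|\le m^2\int|\omega|e^{-d^2\omega^2/2}\rho(d\omega)=o(1/d)\,m^2 .
\]
Hence $\Psi_{C_d}\ge-\vartheta_d\min\{1,m^2/d^2\}$ with $0<\vartheta_d=o(d)$. By \eqref{eq:gauss}, the smooth profile $C_d+4\vartheta_dE_d$ is strictly admissible, and $\vartheta_dN(E_d)\to0$. Fix a small $d$ and rename this profile $C$.

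\emph{Flattening at the origin.} Choose $\gamma$ with $0<6\gamma<\Psi_C''(0)$. For a new parameter $d\le1$, the formula in \eqref{eq:gauss} shows that $\Psi_{E_d}$ is bounded uniformly in $d$, and that
\[
 d^2\Psi_{E_d}(m)\le\big(1+2e^{m/2}+d^2/4\big)m^2\qquad(|m|\le1).
\]
We use the second bound on a small fixed neighborhood of $0$ and the first bound outside it. They show that $C-\gamma d^2E_d$ is strictly admissible for small $d$. This modification changes $N$ by $\cO(d)$ and lowers $\Psi_C''(0)$ by $\gamma(6+d^2/4)$. We may therefore assume that $\Psi_C''(0)$ is as small as we wish.

\emph{Cutoff.} Let $\chi\in C_c^\infty(\R)$ be even, positive definite and nonincreasing on $[0,\infty)$, with $\chi(0)=1$. A normalized self-convolution of an even unimodal bump has these properties. Put $\chi_R(m)=\chi(m/R)$. Multiplying $C$ by $\chi_R$ convolves $(\frac14+\omega^2)^{-1}\rho$ with a symmetric probability measure of variance $\cO(R^{-2})$. So $C'(0)$ is unchanged, while $N(C)$ and $\Psi_C''(0)=\frac14C'(0)-C'''(0)$ increase by at most $\cO(R^{-2})$. Moreover,
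\[
 \Psi_{\chi_RC}=\chi_R\Psi_C+(1-\chi_R)C'(0)-e^{m/2}\chi_R'C .
\]
Admissibility means $(e^{-m/2}C)'\le C'(0)e^{-m}$, and integration over $[m,\infty)$ gives $e^{m/2}C(m)\ge-C'(0)$. Hence $-e^{m/2}\chi_R'C\ge-\cO(1/R)$ for $m\ge1$. This term is $\cO(1/R)$ for $m\le-1$ and $\cO(m^2/R^2)$ for $|m|\le1$. Thus $\chi_RC$ is strictly admissible for large $R$.
\end{proof}

\subsection{Energy estimates and improved rates}

We first give an explicit improvement that is valid for every condition number.

\begin{theorem}\label{thm:explicit}
Let Assumption~\ref{ass:cont} hold and put $\varepsilon=\sqrt\kappa-\sqrt{\kappa-1}$. If $\beta$ is positive, of class $C^1$, and $\dot\beta\ge(1+3\varepsilon)\sqrt\mu\,\beta$, then every solution of \eqref{eq:ode} is global and
\[
 \Gap(x(t),y(t))=\cO\big(e^{-(1+\varepsilon)\sqrt\mu t}\big).
\]
\end{theorem}

\begin{proof}
Let $H=f(x)+G(y)+\frac12\norm u^2$ and $\lambda=1+\varepsilon$. By \eqref{eq:sys}, $\dot u=-u-g-A^\trans v$, and so
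\[
 \dot H=-\ip gx-\ip\eta y-\norm u^2-\ip{\dot v}{v}/\beta .
\]
We insert the Fenchel equalities for $f$ and $G$ and the relation $\ip\eta y+\norm u^2=\ip u\sigma-\ip{\dot v}y/\beta$. This gives the following identity, which is valid for any real $\varepsilon$ and any scale:
\begin{equation}\label{eq:Hdot}
 \dot H+\lambda H=\varepsilon\big(\ip gx+\ip u\sigma\big)
 -\lambda\big(f^*(g)+G^*(\eta)+\tfrac12\norm u^2\big)-\frac{\ip{\dot v}{v+\varepsilon y}}\beta .
\end{equation}
Next, put
\begin{equation}\label{eq:J}
 J=\ell\norm x^2+\norm\sigma^2/\ell .
\end{equation}
Then $\frac\varepsilon2(\dot J+\lambda J)=\varepsilon(\ell\ip xu-\ip\sigma g/\ell)-\frac12\varepsilon(1-\varepsilon)J$. The inner products here and the first term on the right of \eqref{eq:Hdot} add up to
\[
 \varepsilon\ip{g/\ell}{\ell x-\sigma}+\varepsilon\ip u{\ell x+\sigma}
 \le\frac\lambda2\Big(\frac{\norm g^2}{\ell^2}+\norm u^2\Big)+\frac{\varepsilon^2\ell}\lambda J .
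\]
Our choice of $\varepsilon$ satisfies $2\varepsilon\ell=1-\varepsilon^2$, so $\varepsilon^2\ell/\lambda=\frac12\varepsilon(1-\varepsilon)$.

For the dual part, let $p=v+\varepsilon y$ and $U=\frac12\norm p^2+\frac12\varepsilon\lambda\norm y^2$. Since $\dot y=p-\lambda y$,
\[
 \dot U=\ip{\dot v}p+\varepsilon\big(\norm p^2-\lambda^2\norm y^2\big)\le\ip{\dot v}p+2\varepsilon U .
\]
Using \eqref{eq:conj} and $\dot\beta\ge(\lambda+2\varepsilon)\beta$, we conclude that $W=H+\frac\varepsilon2J+U/\beta$ satisfies $\dot W\le-\lambda W$. This bounds the state on bounded time intervals, so the solution is global. Finally, $\Gap\le(1+1/(\varepsilon\ell))W$.
\end{proof}

Since $\varepsilon\sim1/(2\sqrt\kappa)$, this energy gives \eqref{eq:main} with $1/2$ in place of $c_*$. To reach $c_*$, we must also use convexity between different times. The next lemma does so in a form that will apply to the algorithm too.

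\begin{lemma}\label{lem:avg}
Let $0<c<c_*$ and $K\ge1$. There is $\ell_0=\ell_0(c,K)$ such that the following holds for $\ell\ge\ell_0$, in any dimension. Let $f,G$ be convex functions satisfying \eqref{eq:conj}. On $[0,\infty)$, let $x,\sigma,y$ be continuous and $u,g,\eta,\cE$ piecewise continuous, with $\dot x=u-x$ and $\dot\sigma=-\sigma-g$. Suppose that, for some $V>0$:
\begin{enumerate}[label=\textup{(\alph*)}]
\item $\ell\norm{x(0)}^2+\norm{\sigma(0)}^2/\ell\le\sqrt\ell\,V$;
\item $\int_0^\infty e^t\big(\frac12\norm u^2+f^*(g)+G^*(\eta)\big)dt\le(1+K/\ell)V$;
\item $e^t(f(x)+G(y))\le\cE\le e^t(\ip gx+\ip\eta y)+R$, where $R\ge0$ and $\int_0^\infty R\,dt\le KV$;
\item for each $m\ge0$, there are arbitrarily large $T$ with
\[
 \Big|\int_0^Te^t\big(\ip{u(t)}{\sigma(t+m)}-\ip{\eta(t)}{y(t+m)}\big)dt\Big|\le Ke^mV .
\]
\end{enumerate}
Then $\int_0^\infty\cE\,dt\le\ell V/c$.
\end{lemma}

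\begin{proof}
Let $\Theta=\int_0^\infty\cE\,dt$ and, for $m\ge0$,
\[
 \Gamma(m)=\int_0^\infty e^t\big(\ip{g(t)}{x(t+m)}+\ip{u(t)}{\sigma(t+m)}\big)dt .
\]
This integral converges absolutely by (b), \eqref{eq:conj} and \eqref{eq:filter}. Conditions (c) and (d) with $m=0$ give $\Theta\le\Gamma(0)+2KV$. The Fenchel--Young inequality and (c) give
\[
 e^t\big(\ip{g(t)}{x(t+m)}+\ip{\eta(t)}{y(t+m)}\big)\le e^t\big(f^*(g(t))+G^*(\eta(t))\big)+e^{-m}\cE(t+m).
\]
Integrating and using (b) and (d), we obtain $\Gamma(m)\le e^{-m}\Theta+3Ke^mV$ for $\ell\ge1$. Hence
\begin{equation}\label{eq:almost}
 \Gamma(0)-e^m\Gamma(m)\ge-5Ke^{2m}V .
\end{equation}

We now pass to frequencies. Extend the complex vector function $z=e^{t/2}(\sqrt\ell\,u+ig/\sqrt\ell)$ by zero to $t<0$. By Plancherel's theorem, $\int\overline{z(t)}\cdot z(t+\xi)\,dt=\int e^{i\omega\xi}\rho(d\omega)$ for a nonnegative measure $\rho$. By (b) and \eqref{eq:conj}, $\rho(\R)\le2(\ell+K)V$. Taking imaginary parts, for $\xi\ge0$,
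\[
 \phi(\xi):=\int\sin(\omega\xi)\,\rho(d\omega)
 =e^{\xi/2}\int_0^\infty e^t\big(\ip{u(t)}{g(t+\xi)}-\ip{g(t)}{u(t+\xi)}\big)dt .
\]
Let $C$ be the profile of $\rho$. We have $e^mx(t+m)-x(t)=\int_0^me^\xi u(t+\xi)\,d\xi$, and the same formula holds for $\sigma$ with $-g$ in place of $u$. Therefore
\[
 \Gamma(0)-e^m\Gamma(m)=\int_0^me^{\xi/2}\phi(\xi)\,d\xi=\Psi_C(m).
\]
Likewise, $x(t)=e^{-t}x(0)+\int_0^te^{-\xi}u(t-\xi)\,d\xi$ and its analogue for $\sigma$ give
\[
 \Gamma(0)=\int_0^\infty e^{-\xi/2}\phi(\xi)\,d\xi+\int_0^\infty\big(\ip{g(t)}{x(0)}+\ip{u(t)}{\sigma(0)}\big)dt .
\]
The first integral equals $C'(0)$. By (a) and the Cauchy--Schwarz inequality, the second is at most $(\sqrt\ell\,V\rho(\R))^{1/2}$. Thus $\Theta\le C'(0)+\cO(\ell^{3/4})V$.

Suppose that the conclusion fails for a sequence of data with $\ell\to\infty$. A subsequence of the measures $\rho/(\ell V)$ converges vaguely to a measure of mass at most $2$. Its profile $C_\infty$ is admissible by \eqref{eq:almost}, and $C_\infty'(0)\ge1/c$. Then \eqref{eq:cstar} gives $c_*\le c$, a contradiction.
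\end{proof}

\begin{theorem}\label{thm:cupper}
For every $c\in(0,c_*)$ there is $\kappa_0=\kappa_0(c)$ with the following property. If Assumption~\ref{ass:cont} holds with $\kappa\ge\kappa_0$ and $\beta(t)=\beta_0e^{2\sqrt\mu t}$ with $\beta_0>0$, then every solution of \eqref{eq:ode} is global and
\[
 \Gap(x(t),y(t))=\cO\big(e^{-(1+c/\sqrt\kappa)\sqrt\mu t}\big).
\]
\end{theorem}

\begin{proof}
For large $\kappa$, global existence follows from Theorem~\ref{thm:explicit}. In this proof, $K$ denotes absolute constants. Put $w(t)=e^t/\beta(t)$, so that $\dot w=-w$. With $J$ as in \eqref{eq:J}, define
\[
 \cE=e^t\big(F(x)+G(y)+\tfrac12\norm u^2\big)+\tfrac12w\norm v^2,\qquad
 V=\cE+w\norm y^2+\ell^{-1/2}e^tJ .
\]
The function $\cE$ is the energy of \cite{ZXH} multiplied by $w$. We may assume that $V$ never vanishes, since otherwise the trajectory is stationary. Identity \eqref{eq:Hdot} with $\varepsilon=0$ gives
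\begin{equation}\label{eq:cdiss}
 \dot\cE=-e^t\big(f^*(g)+G^*(\eta)+\tfrac12\norm{\dot x}^2\big)-\tfrac12w\norm v^2 .
\end{equation}

We verify the hypotheses of Lemma~\ref{lem:avg} with the number $V(0)$. Condition (a) is clear. By \eqref{eq:cdiss}, $\cE$ is nonincreasing and $x(t)\to0$, so (b) follows from \eqref{eq:hardy}. Let
\[
 R=e^t(\norm x^2+\norm u^2)+w(\norm y^2+\norm v^2).
\]
Since $x=u-\dot x$ and $\frac d{dt}(w\norm y^2)\le w(\norm v^2-2\norm y^2)$, we get
\begin{equation}\label{eq:cR}
 \sup_{t\ge0}R(t)+\int_0^\infty R\,dt\le KV(0).
\end{equation}
As $f(x)+G(y)\le\ip gx+\ip\eta y$, condition (c) follows. By \eqref{eq:sys}, the integrand in (d) equals $e^t\ip{u(t)}{u(t+m)}+w(t)\ip{\dot v(t)}{y(t+m)}$. Integrating the second term by parts gives
\[
 \Big[w(t)\ip{v(t)}{y(t+m)}\Big]_0^T+\int_0^Tw(t)\ip{v(t)}{2y(t+m)-v(t+m)}\,dt .
\]
Since $w(t)=e^mw(t+m)$, condition (d) follows from \eqref{eq:cR} and the Cauchy--Schwarz inequality.

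Choose $c'\in(c,c_*)$. For large $\ell$, the lemma gives $\int_0^\infty\cE\,dt\le\ell V(0)/c'$. By (a), (b), \eqref{eq:conj} and \eqref{eq:filter}, $\int_0^\infty e^tJ\,dt\le K\ell V(0)$. Consequently, for large $\ell$,
\[
 \int_0^\infty V\,dt\le\Big(\frac\ell{c'}+K\sqrt\ell\Big)V(0)\le\frac\ell cV(0).
\]
No constant depends on $\beta_0$, so the argument can be restarted at any time. Thus $W(t)=\int_t^\infty V(\xi)\,d\xi$ satisfies $\dot W\le-cW/\ell$. By monotonicity, $\cE(t+1)\le W(t)=\cO(e^{-ct/\ell})$. The claim follows from $\Gap\le e^{-t}\cE$ and $\ell<\sqrt\kappa$.
\end{proof}

\subsection{Spiral trajectories and lower bounds}

We identify $\CC^n$ with $\R^{2n}$, with the inner product $\ip pq=\operatorname{Re}\sum_j\bar p_jq_j$. Given $\lambda\in(1,2)$ and real frequencies $\omega_j$, let
\[
 r=\lambda/2,\qquad S=\operatorname{diag}(-r+i\omega_j),\qquad\zeta=\zeta(m)=e^{-rm}.
\]
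We look for convex functions with gradient $e^{tS}q$ at the point $e^{tS}p$. The Bregman distance of such a function between the times $0$ and $m$ must be
\begin{equation}\label{eq:D}
 D_{p,q}(m)=\int_0^m\ip{(e^{tS}-I)q}{Se^{tS}p}\,dt
 =\frac{1-\zeta^2}\lambda\ip q{Sp}+\ip qp-\ip q{e^{mS}p}.
\end{equation}
This expression is bilinear in $(p,q)$, and $D_{q,q}(m)=\frac12\norm{(e^{mS}-I)q}^2$. Since $r>1/2$, the integral formula gives
\begin{equation}\label{eq:Dbound}
 |D_{p,q}(m)|\le2\norm{Sp}\,\norm{Sq}\,(1-\zeta)^2\qquad(m\in\R).
\end{equation}
We call $(p,q)$ \emph{interpolable} if $D_{p,q}\ge\delta_0(1-\zeta)^2$ on $\R$ for some $\delta_0>0$. The following lemma is a perturbed form of the interpolation theorem in \cite{THG,AM}.

\begin{lemma}\label{lem:interp}
Let $(p,q)$ be interpolable. There are $\delta,\gamma>0$ with the following property. If $\psi:[0,\infty)\to\CC^n$ is Lipschitz, $\psi(t)\to0$, and $\norm{\dot\psi(t)}\le\delta e^{-rt}$ almost everywhere, then some $\gamma$-strongly convex function $\Phi$ with a Lipschitz gradient satisfies
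\[
 \nabla\Phi(0)=0,\qquad\nabla\Phi(e^{tS}p)=e^{tS}q+\psi(t)\quad(t\ge0).
\]
\end{lemma}

\begin{proof}
Put $p_t=e^{tS}p$, $q_t=e^{tS}q+\psi(t)-\gamma p_t$ and $\varphi_t=\int_0^t\ip{q_\xi}{\dot p_\xi}\,d\xi$. Estimating the perturbation as in \eqref{eq:Dbound}, we obtain, for all $t,t'\ge0$,
\[
 \varphi_{t'}-\varphi_t-\ip{q_t}{p_{t'}-p_t}
 \ge\big[\delta_0-2\norm{Sp}(\delta+\gamma\norm{Sp})\big]\big(e^{-rt}-e^{-rt'}\big)^2 .
\]
Choose $\delta,\gamma$ so that the bracket is positive. As $q_t$ is a Lipschitz function of $e^{-rt}$, the right-hand side is at least $\norm{q_{t'}-q_t}^2/(2M)$ for some $M>0$. The resulting inequalities say that the finite convex function
\[
 \Phi_0(z)=\sup_{t\ge0}\Big\{\varphi_t-\frac{\norm{q_t}^2}{2M}+\ip{q_t}{z-p_t+q_t/M}\Big\}
\]
has the subgradient $q_t$ at $p_t-q_t/M$. Its Moreau envelope with parameter $1/M$ therefore has an $M$-Lipschitz gradient, equal to $q_t$ at $p_t$. Adding $\frac\gamma2\norm\cdot^2$ gives $\Phi$, and letting $t\to\infty$ gives $\nabla\Phi(0)=0$.
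\end{proof}

From now on, we consider two choices of the exponent:
\begin{equation}\label{eq:cases}
 \text{(A)}\quad\lambda=1+\frac{\log\kappa}{8\sqrt\kappa};\qquad\qquad
 \text{(B)}\quad\lambda=1+\frac c{\sqrt\kappa}\ \text{ for a fixed }c>c_* .
\end{equation}
The parameter $h$ in the next lemma is $0$ for the dynamical system and will be the time step for the algorithm.

\begin{lemma}\label{lem:spiral}
In either case of \eqref{eq:cases}, there are $\delta,K>0$ such that the following holds for all large $\kappa$. There exist $n$, frequencies $\omega_1,\dots,\omega_n$ and a nonzero $X\in\CC^n$, with $n=1$ in case \textup{(A)}, such that $\sum_j|X_j|^2(1+|\omega_j|)^8\le K\log\kappa$ and such that $Q=-i(S+I)X$ satisfies
\begin{equation}\label{eq:spiral}
 D_{X,Q}-\frac h2D_{X,SQ}-\frac1\ell D_{Q,Q}\ge\frac\delta{\sqrt\kappa}(1-\zeta)^2
\end{equation}
on $\R$, for every $0\le h\le-\log(1-\kappa^{-1/2})$.
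\end{lemma}

\begin{proof}
Put $b=1-r$ and $\widetilde C(m)=\sum_j|X_j|^2\sin(\omega_jm)$. We will normalize $X$ so that $\widetilde C'(0)=1$. Since $Q_j=(\omega_j-ib)X_j$,
\[
 \ip Q{e^{mS}X}=\zeta(\widetilde C'-b\widetilde C),\qquad\ip QX=1,\qquad\ip Q{SX}=-1 .
\]
Substitution into \eqref{eq:D} yields
\begin{equation}\label{eq:B}
 D_{X,Q}=\frac{\lambda-1}\lambda(1-\zeta)^2+\zeta B,\qquad
 B=1-\widetilde C'+b\Big(\widetilde C-\frac{1-\zeta}r\Big).
\end{equation}
Write $\Xi=\frac h2D_{X,SQ}+\frac1\ell D_{Q,Q}$. Both $h$ and $1/\ell$ are at most $(1+o(1))/\sqrt\kappa$.

\emph{Case} (A). Take $n=1$, $\omega=2/\log\kappa$ and $|X|^2=1/\omega$, so that $\widetilde C(m)=\sin(\omega m)/\omega$. We claim that $B\ge0$ for $m\le\pi/\omega$. Note that $\widetilde C'\le1$ everywhere.
\begin{itemize}
\item For $m\le0$, we have $\widetilde C\ge m\ge(1-\zeta)/r$.
\item For $0\le\omega m\le\pi/2$, we have $\widetilde C\ge(1-e^{-\omega m})/\omega\ge(1-\zeta)/r$, because $\omega\le r$.
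\item For $\pi/2\le\omega m\le\pi$, we have $\widetilde C'\le0\le\widetilde C$, so $B\ge1-b/r>0$.
\end{itemize}
For $m\ge\pi/\omega$, we have $B\ge-1/\omega$ and $\zeta\le\kappa^{-\pi/4}=o(\kappa^{-1/2})$. Next, $|S|$ and $|S+I|$ tend to $1/2$, so \eqref{eq:Dbound} gives
\[
 |\Xi|\le\frac{\frac1{16}+\frac18+o(1)}{\omega\sqrt\kappa}(1-\zeta)^2 .
\]
Since $\lambda-1=1/(4\omega\sqrt\kappa)$ and $\frac1{16}+\frac18<\frac14$, inequality \eqref{eq:spiral} follows from \eqref{eq:B}.

\emph{Case} (B). Take $C$ from Lemma~\ref{lem:approx}, and choose $c_1$ with $\frac12(N(C)+\Psi_C''(0))<c_1<c$. Write $C(m)=\int_0^\infty\varrho(\omega)\sin(\omega m)\,d\omega$, where $\varrho$ decays rapidly. By uniqueness of Fourier transforms, $N(C)=\int_0^\infty(\frac14+\omega^2)|\varrho|\,d\omega$.

Let $P=4\log\kappa$ and $\Delta=2\pi/P$. For large $\kappa$, the Fourier series of $C$ on $[-P/2,P/2]$ is $\sum_{j\ge1}\Delta\varrho(j\Delta)\sin(j\Delta m)$. Set $|X_j|^2=\Delta|\varrho(j\Delta)|$ and $\omega_j=\pm j\Delta$, according to the sign of $\varrho(j\Delta)$. Truncating the series sufficiently late and normalizing, we obtain
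\[
 \norm{\widetilde C-C}_{C^3[-P/2,P/2]}=\cO(1/\kappa),\qquad
 \sum_j|X_j|^2\big(\tfrac14+\omega_j^2\big)\le N(C)+o(1),
\]
and $\sum_j|X_j|^2(1+|\omega_j|)^8$ is bounded uniformly in $\kappa$. By \eqref{eq:D} and \eqref{eq:Dbound},
\[
 |\Xi|\le K\kappa^{-1/2}(1-\zeta)^2\ \text{ on }\R,\qquad
 |\Xi-\Xi(\infty)|\le K\kappa^{-1/2}\zeta\ \text{ on }[0,\infty).
\]
We have $D_{Q,Q}(\infty)=\frac12\norm Q^2\le\frac12N(C)+o(1)$. For $r=1/2$ one has $(SQ)_j=i(\frac14+\omega_j^2)X_j$. As $r\to1/2$, it follows that
\[
 D_{X,SQ}(\infty)=\sum_j|X_j|^2\omega_j\big(\tfrac14+\omega_j^2\big)+o(1)=\Psi_C''(0)+o(1).
\]
Hence there is $M$, independent of large $\kappa$, such that $\Xi\le c_1\kappa^{-1/2}(1-\zeta)^2$ for $m\ge M$. We enlarge $M$ so that $C$ is supported in $[-M,M]$ and $B\ge\zeta/2$ for $m\le-M$. The latter is possible because $\widetilde C$ and $\widetilde C'$ are uniformly bounded and $b/r\to1$.

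On $[-M,M]$, the function $B$ converges to $e^{-m/2}\Psi_C$ in $C^2$, and $B(0)=B'(0)=0$. Strict admissibility therefore gives $\zeta B\ge\delta_1(1-\zeta)^2$ for all $m\le M$, with $\delta_1>0$ independent of $\kappa$. This term dominates $\Xi$ and proves \eqref{eq:spiral} for $m\le M$.

For $M\le m\le P/2$, we have $B\ge1-b/r-\cO(1/\kappa)\ge-\cO(1/\kappa)$. For $m\ge P/2$, the function $B$ is bounded and $\zeta\le1/\kappa$. Thus, for $m\ge M$,
\[
 D_{X,Q}-\Xi\ge\Big(\frac c\lambda-c_1\Big)\frac{(1-\zeta)^2}{\sqrt\kappa}-\cO(1/\kappa),
\]
which proves \eqref{eq:spiral} there as well.
\end{proof}

\begin{theorem}\label{thm:clower}
Let $\lambda$ be as in \eqref{eq:cases} and let $\kappa=L/\mu$ be sufficiently large, depending only on $c$ in case \textup{(B)}. For every regular scale $\beta$, there are a finite-dimensional problem satisfying Assumption~\ref{ass:cont} and a solution of \eqref{eq:ode} with
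\[
 \norm{x(t)-x^*}^2=\norm{x(0)-x^*}^2e^{-\lambda\sqrt\mu t}>0\qquad(t\ge0).
\]
In this problem, $A$ is a multiple of the identity and $G$ is strongly convex with a Lipschitz gradient. In case \textup{(A)}, $n_1=n_2=2$.
\end{theorem}

\begin{proof}
Take $S,X,Q$ from Lemma~\ref{lem:spiral} and put $p=X-Q/\ell$. By bilinearity and \eqref{eq:spiral} with $h=0$, the pair $(p,Q)$ is interpolable. Let $\Phi$ be given by Lemma~\ref{lem:interp} with $\psi=0$, and define
\begin{equation}\label{eq:f}
 f(x)=\min_z\Big\{\ell\Phi(z)+\frac{\ell^2}2\norm{x-z}^2\Big\},\qquad F=f+\tfrac12\norm\cdot^2 .
\end{equation}
Then $F$ is $1$-strongly convex with a $\kappa$-Lipschitz gradient, and $\nabla F(0)=0$. For $x=e^{tS}X$, the minimum is attained at $z=e^{tS}p$, so $\nabla f(e^{tS}X)=\ell e^{tS}Q$.

For a parameter $\alpha>0$, set
\[
 A=\alpha\ell I,\qquad x(t)=e^{tS}X,\qquad y(t)=i\alpha^{-1}e^{tS}p .
\]
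Then $u=ie^{tS}Q$ and $\sigma=u+A^\trans y=i\ell x$. Hence $\dot\sigma+\sigma=i\ell u=-\nabla f(x)$, which is the primal equation in \eqref{eq:sys}. The dual equation requires
\[
 \nabla G(y(t))=i\alpha\ell\big(e^{tS}Q+\psi(t)\big),\qquad
 \psi(t)=-\frac{S(S+I)e^{tS}p}{\alpha^2\ell\,\beta(t)} .
\]
Since $\beta$ is regular, $\psi$ meets the conditions of Lemma~\ref{lem:interp} when $\alpha$ is large. Let $\widetilde\Phi$ be the resulting function. Then $G(y)=\ell\widetilde\Phi(-i\alpha y)$ has the required gradients. The saddle point is $(0,0)$, and $\norm{x(t)}^2=e^{-\lambda t}\norm X^2$.
\end{proof}

Let $\Lambda(\kappa)$ be the supremum of those $\lambda$ for which some regular scale gives the first estimate in \eqref{eq:rates} for all solutions of all problems satisfying Assumption~\ref{ass:cont}. Theorems~\ref{thm:cupper} and~\ref{thm:clower} give its expansion.

\begin{corollary}\label{cor:cont}
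We have $\sqrt\kappa\,(\Lambda(\kappa)-1)\to c_*$ as $\kappa\to\infty$. The same holds if the gap is replaced by $\norm{x(t)-x^*}^2$.
\end{corollary}

The planar example also shows where the obstruction lies: it survives changes of the inertial and damping terms in both equations, as long as the extrapolations are kept.

\begin{corollary}\label{cor:general}
Let $\varepsilon>0$, and let $a_1,b_1,a_2,b_2$ be bounded Lipschitz functions on $[0,\infty)$. There are $1$-strongly convex functions $F,G$ on $\R^2$ with Lipschitz gradients, and $A=\alpha I$, such that
\[
 \left\{\begin{aligned}
 &a_1(t)\ddot x+b_1(t)\dot x+\nabla F(x)+A^\trans(y+\dot y)=0,\\
 &a_2(t)\ddot y+b_2(t)\dot y+\nabla G(y)-A(x+\dot x)=0
 \end{aligned}\right.
\]
has a solution with $\norm{x(t)-x^*}^2=\norm{x(0)-x^*}^2e^{-\lambda t}>0$ for some $\lambda\in(1,1+\varepsilon)$.
\end{corollary}

\begin{proof}
Use case (A) with $\kappa$ large. Since $D_{Q,Q}\ge0$, the pair $(X,Q)$ is interpolable. For $x=e^{tS}X$ and $y=ix$, the equations become
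\[
 \nabla F(x)=\alpha(e^{tS}Q+\psi_1),\qquad\nabla G(y)=i\alpha(e^{tS}Q+\psi_2),\qquad
 \psi_j=-(a_j\ddot x+b_j\dot x)/\alpha .
\]
For large $\alpha\ge1/\gamma$, Lemma~\ref{lem:interp} provides $\Phi_1,\Phi_2$. Take $F=\alpha\Phi_1$ and $G(y)=\alpha\Phi_2(-iy)$.
\end{proof}

\begin{remark}
The primal-dual system with vanishing damping studied in \cite{HF} uses the extrapolations $x+\theta t\dot x$ and $y+\theta t\dot y$. The substitution $t=e^{\theta\xi}$ brings it into the form of Corollary~\ref{cor:general}, with coefficients proportional to $e^{-2\theta\xi}$. For $\theta=1/2$, the power $2$ in its $\cO(1/t^2)$ gap estimate therefore cannot be raised, even for planar problems with two smooth, strongly convex potentials.
\end{remark}

\section{Accelerated primal-dual algorithm}\label{sec:disc}

In this section, we show that the algorithm of \cite{ZXH} has the same exponent \eqref{eq:main} for all of its stepsizes.

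\begin{assumption}\label{ass:disc}
The function $F$ is as in Assumption~\ref{ass:cont}, the function $G$ is proper, closed and convex, and \eqref{eq:prob} has a saddle point $(x^*,y^*)$.
\end{assumption}

\subsection{The algorithm and its energy estimate}

Let $0<s\le1/L$, $\tau=\sqrt{\mu s}$ and $\beta_k>0$. Starting from $x_0,x_1$ and $y_0,y_1\in\operatorname{dom}G$, Algorithm~1 of \cite{ZXH} computes, for $k\ge1$,
\begin{equation}\label{eq:alg}
 \left\{\begin{aligned}
 \bar x_k&=x_k+\frac{1-\tau}{1+\tau}(x_k-x_{k-1}),\qquad\bar y_k=y_k+(1-\tau)(y_k-y_{k-1}),\\
 x_{k+1}&=\bar x_k-s\Big[\nabla F(\bar x_k)+A^\trans\Big(y_k+\frac{y_{k+1}-y_k}\tau\Big)\Big],\\
 0&\in y_{k+1}-\bar y_k+\beta_k\Big[\partial G(y_{k+1})-A\Big(x_k+\frac{x_{k+1}-x_k}\tau\Big)\Big].
 \end{aligned}\right.
\end{equation}
Eliminating $x_{k+1}$ gives a strongly convex minimization problem for $y_{k+1}$, so each step has a unique solution.

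We normalize as in Section~\ref{sec:cont}, which replaces $\beta_k$ by $\mu\beta_k$. Then $s=\tau^2$ and $\ell^2\tau^2\le1-\tau^2$. Put $a=1-\tau=e^{-h}$ and
\[
 u_k=\frac{x_k-ax_{k-1}}\tau,\qquad v_k=\frac{y_k-ay_{k-1}}\tau,\qquad
 \sigma_k=u_k+A^\trans y_k,\qquad g_k=\nabla f(\bar x_k).
\]
Then $\bar x_k=(x_k+\tau u_k)/(1+\tau)$, and \eqref{eq:alg} is equivalent to
\begin{equation}\label{eq:dsys}
 \sigma_{k+1}=a\sigma_k-\tau g_k,\qquad
 \eta_{k+1}:=Au_{k+1}-\frac\tau{\beta_k}(v_{k+1}-v_k)\in\partial G(y_{k+1}).
\end{equation}
With $t_k=(k-1)h$ and $w_k=\tau^2e^{t_k}/\beta_{k-1}$, define
\[
 \cE_k=e^{t_k}\big(F(x_k)+G(y_k)+\tfrac12\norm{u_k}^2\big)+\tfrac12w_k\norm{v_k}^2 .
\]
This is a rescaling of the discrete energy of \cite{ZXH}. We need to keep track of the terms that it dissipates.

\begin{lemma}\label{lem:denergy}
Let Assumption~\ref{ass:disc} hold and let $\beta_k=\beta_0a^{-2k}$. Then, for $k\ge1$,
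\begin{equation}\label{eq:ddiss}
 \cE_k-\cE_{k+1}\ge\tau e^{t_{k+1}}\big(f^*(g_k)+G^*(\eta_{k+1})\big)
 +\frac{\tau e^{t_k}}{2(1+\tau)}\norm{u_k-x_k}^2+\frac\tau2w_k\norm{v_k}^2 .
\end{equation}
\end{lemma}

\begin{proof}
Let $d=u_{k+1}-au_k=-\tau(g_k+A^\trans v_{k+1})$. Then $x_{k+1}-\bar x_k=\tau(d-\tau\bar x_k)$. The descent lemma for $f$ and the Fenchel equalities give
\begin{equation}\label{eq:descent}
 f(x_{k+1})+G(y_{k+1})\le\ip{g_k}{x_{k+1}}+\ip{\eta_{k+1}}{y_{k+1}}-f^*(g_k)-G^*(\eta_{k+1})
 +\frac{1-\tau^2}2\norm{d-\tau\bar x_k}^2 .
\end{equation}
We substitute $x_{k+1}=ax_k+\tau u_{k+1}$ and $y_{k+1}=ay_k+\tau v_{k+1}$, and bound $\ip{g_k}{x_k}$ and $\ip{\eta_{k+1}}{y_k}$ by the Fenchel--Young inequality. By \eqref{eq:dsys}, the remaining inner products satisfy
\begin{equation}\label{eq:cancel}
 \tau\big(\ip{g_k}{u_{k+1}}+\ip{\eta_{k+1}}{v_{k+1}}\big)
 =-\ip d{u_{k+1}}-\frac{\tau^2}{\beta_k}\ip{v_{k+1}-v_k}{v_{k+1}} .
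\end{equation}
Expanding the squares verifies the identities
\begin{align*}
 (1-\tau^2)\norm{d-\tau\bar x_k}^2&=\norm d^2-\norm{x_{k+1}}^2+(1-\tau^2)\norm{\bar x_k}^2,\\
 \norm d^2-2\ip d{u_{k+1}}&=a^2\norm{u_k}^2-\norm{u_{k+1}}^2,\\
 (1-\tau^2)\norm{\bar x_k}^2&=a\Big(\norm{x_k}^2+\tau\norm{u_k}^2-\frac\tau{1+\tau}\norm{u_k-x_k}^2\Big).
\end{align*}
Together with $-2\ip{v_{k+1}-v_k}{v_{k+1}}\le\norm{v_k}^2-\norm{v_{k+1}}^2$, they yield
\begin{align*}
 &F(x_{k+1})+G(y_{k+1})+\tfrac12\norm{u_{k+1}}^2+\frac{\tau^2}{2\beta_k}\norm{v_{k+1}}^2+\tau\big(f^*(g_k)+G^*(\eta_{k+1})\big)\\
 &\qquad\le a\Big(F(x_k)+G(y_k)+\tfrac12\norm{u_k}^2-\frac\tau{2(1+\tau)}\norm{u_k-x_k}^2\Big)+\frac{\tau^2}{2\beta_k}\norm{v_k}^2 .
\end{align*}
Multiplying by $e^{t_{k+1}}$ and using $w_{k+1}=aw_k$ proves \eqref{eq:ddiss}.
\end{proof}

\subsection{Improved rates}

The iterates can be interpolated exactly by solutions of the linear equations in \eqref{eq:sys}. This allows us to reuse Lemma~\ref{lem:avg}.

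\begin{theorem}\label{thm:dupper}
For every $c\in(0,c_*)$ there is $\kappa_0=\kappa_0(c)$ with the following property. If Assumption~\ref{ass:disc} holds with $\kappa\ge\kappa_0$, $0<s\le1/L$, and $\beta_k=\beta_0(1-\tau)^{-2k}$ with $\beta_0>0$, then every sequence generated by \eqref{eq:alg} satisfies
\[
 \Gap(x_k,y_k)=\cO\big((1-\tau)^{(1+c/\sqrt\kappa)k}\big).
\]
\end{theorem}

\begin{proof}
Again $K$ denotes absolute constants. Note that $\tau\le h\le2\tau\le2/\ell$ for large $\kappa$. Put
\begin{align*}
 V_k&=\cE_k+w_k\norm{y_k}^2+\ell^{-1/2}e^{t_k}\big(\ell\norm{x_k}^2+\norm{\sigma_k}^2/\ell\big),\\
 R_k&=e^{t_k}(\norm{x_k}^2+\norm{u_k}^2)+w_k(\norm{y_k}^2+\norm{v_k}^2).
\end{align*}
We may assume that no $V_k$ vanishes. On $[t_k,t_{k+1})$, set
\[
 (u,v,g,\eta,\cE)(t)=(u_{k+1},v_{k+1},g_k,\eta_{k+1},\cE_k).
\]
Solve $\dot x=u-x$, $\dot\sigma=-\sigma-g$ and $\dot y=v-y$ from $(x_1,\sigma_1,y_1)$ at time $0$. Since $e^{-h}=a$, the solution equals $(x_k,\sigma_k,y_k)$ at $t_k$. Between grid points it is a convex combination of its two neighboring grid values. We verify Lemma~\ref{lem:avg} with the number $V_1$. Condition (a) is clear.

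\emph{Condition} (b). We have $\int_{t_k}^{t_{k+1}}e^t\,dt=\tau e^{t_{k+1}}$ and
\[
 \int_{t_k}^{t_{k+1}}e^t\norm{\dot x}^2dt=\frac\tau ae^{t_{k+1}}\norm{u_{k+1}-x_{k+1}}^2 .
\]
By \eqref{eq:ddiss}, $x(t)\to0$. Summing \eqref{eq:ddiss} and applying \eqref{eq:hardy}, we bound the integral in (b) by $\frac{1+\tau}{1-\tau}\cE_1$. This proves (b). Convexity of the squared norm gives $w_{k+1}\norm{y_{k+1}}^2\le a^2w_k\norm{y_k}^2+\tau w_{k+1}\norm{v_{k+1}}^2$. Combining this with (b) and \eqref{eq:ddiss}, we obtain
\begin{equation}\label{eq:dR}
 \sup_{k\ge1}R_k+\tau\sum_{k\ge1}R_k\le KV_1 .
\end{equation}

\emph{Condition} (c). On $[t_k,t_{k+1}]$, the vectors $e^tx(t)$ and $e^ty(t)$ are affine functions of $e^t$. Since the perspective of a convex function is convex, $e^t(f(x)+G(y))$ is a convex function of $e^t$. It is therefore at most $\max\{\cE_k,\cE_{k+1}\}=\cE_k$.

For the other inequality, consider $e^t(\ip{g_k}{x(t)}+\ip{\eta_{k+1}}{y(t)})$ on the same interval. By \eqref{eq:descent}, its value at $t_{k+1}$ is at least $\cE_{k+1}-K(R_k+R_{k+1})$. Its derivative is $e^t(\ip{g_k}{u_{k+1}}+\ip{\eta_{k+1}}{v_{k+1}})$, so by \eqref{eq:cancel} it varies by at most $K(R_k+R_{k+1})$. Thus (c) holds with
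\[
 R(t)=\cE_k-\cE_{k+1}+K(R_k+R_{k+1})\qquad(t_k\le t<t_{k+1}),
\]
whose integral is at most $KV_1$ by \eqref{eq:dR}.

\emph{Condition} (d). Take $T=t_{k'+1}$ and split the integrand as
\[
 e^t\ip{u(t)}{(\sigma-A^\trans y)(t+m)}+e^t\ip{Au(t)-\eta(t)}{y(t+m)} .
\]
On $[t_j,t_{j+1}]$, the vector $\sigma-A^\trans y$ is a convex combination of $u_j$ and $u_{j+1}$. By \eqref{eq:dR}, the first term contributes at most $KV_1$ in absolute value. Let $Y_k$ be the mean of $y(t+m)$ over $[t_k,t_{k+1}]$ with weight $e^t$. By \eqref{eq:dsys} and summation by parts, the second term contributes
\begin{align*}
 \sum_{k=1}^{k'}w_{k+1}\ip{v_{k+1}-v_k}{Y_k}
 ={}&w_{k'+1}\ip{v_{k'+1}}{Y_{k'}}-w_2\ip{v_1}{Y_1}\\
 &+\sum_{k=2}^{k'}w_k\ip{v_k}{Y_{k-1}-aY_k}.
\end{align*}
Put $j=k+\lfloor m/h\rfloor$. Since $\dot y=v-y$ and $w_k\le e^{m+2h}w_{j'}$ for $j'\le j+2$,
\[
 w_k\norm{Y_k}^2\le Ke^m\sum_{j'=j}^{j+2}R_{j'},\qquad
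 w_k\norm{Y_{k-1}-aY_k}^2\le K\tau^2e^m\sum_{j'=j-1}^{j+2}R_{j'} .
\]
Now (d) follows from \eqref{eq:dR} and the Cauchy--Schwarz inequality.

For $c'\in(c,c_*)$ and large $\ell$, Lemma~\ref{lem:avg} gives $h\sum_{k\ge1}\cE_k\le\ell V_1/c'$. Young's inequality for the recursion of $e^{t_k/2}\sigma_k$ gives
\[
 \tau\sum_{k\ge1}e^{t_k}\norm{\sigma_k}^2\le2\norm{\sigma_1}^2+8\tau\sum_{k\ge1}e^{t_{k+1}}\norm{g_k}^2\le K\ell^2V_1 .
\]
Together with \eqref{eq:dR}, this shows that $h\sum_{k\ge1}V_k\le(\ell/c'+K\sqrt\ell)V_1\le\ell V_1/c$ for large $\ell$. Restarting at any index, we find that $W_k=h\sum_{j\ge k}V_j$ satisfies $W_{k+1}\le(1-ch/\ell)W_k$. The claim follows from $\Gap(x_k,y_k)\le e^{-t_k}W_k/h$.
\end{proof}

\subsection{Lower bounds}

We sample the spirals of Section~\ref{sec:cont} on the time grid. No monotonicity or regularity of the scale is needed.

\begin{theorem}\label{thm:dlower}
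Let $\lambda$ be as in \eqref{eq:cases} and let $\kappa=L/\mu$ be sufficiently large, depending only on $c$ in case \textup{(B)}. For every $0<s\le1/L$ and every scale with $\inf_k\beta_k>0$, there are a finite-dimensional problem satisfying Assumption~\ref{ass:disc} and initial points such that \eqref{eq:alg} gives
\[
 \norm{x_k-x^*}^2=\norm{x_0-x^*}^2(1-\tau)^{\lambda k}>0\qquad(k\ge0).
\]
In this problem, $A$ is a multiple of the identity and $G$ is strongly convex with a Lipschitz gradient. In case \textup{(A)}, $n_1=n_2=2$.
\end{theorem}

\begin{proof}
Take $S,X,Q$ from Lemma~\ref{lem:spiral}, and set
\[
 Z=e^{hS},\qquad q=-\frac i\tau(I-aZ^{-1})X,\qquad\widehat X=\frac{2Z^{-1}-aZ^{-2}}{1+\tau}X .
\]
Taylor expansion in $h$, with $a=e^{-h}$ and $\tau=1-e^{-h}$, gives
\[
 \big|q_j-Q_j+\tfrac h2(SQ)_j\big|+|\widehat X_j-X_j|\le Kh^2(1+|\omega_j|)^3|X_j| .
\]
Let $p=X-q/\ell$ and $\widehat p=\widehat X-q/\ell$. By bilinearity, \eqref{eq:Dbound} and the moment bound in Lemma~\ref{lem:spiral}, each of $D_{p,q}$ and $D_{\widehat p,q}$ differs from the left-hand side of \eqref{eq:spiral} by $\cO(\kappa^{-1}\log\kappa)(1-\zeta)^2$, uniformly in $h$. Hence $(p,q)$ and $(\widehat p,q)$ are both interpolable for large $\kappa$.

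Define $f$ and $F$ by \eqref{eq:f}, with $\Phi$ now obtained from $(\widehat p,q)$. Then $\nabla f(Z^k\widehat X)=\ell Z^kq$ for $k\ge0$. Set
\[
 A=\alpha\ell I,\qquad x_k=Z^kX,\qquad y_k=i\alpha^{-1}Z^kp .
\]
For $k\ge1$, we have $u_k=iZ^kq$, $\sigma_k=i\ell x_k$ and $\bar x_k=Z^{k+1}\widehat X$. Therefore
\[
 \sigma_{k+1}-a\sigma_k=i\ell\tau u_{k+1}=-\tau\ell Z^{k+1}q=-\tau\nabla f(\bar x_k),
\]
which is the first relation in \eqref{eq:dsys}. The second relation requires
\[
 \nabla G(y_{k+1})=i\alpha\ell\big(Z^{k+1}q+\psi_{k+1}\big),\qquad
 \psi_{k+1}=-\frac{(Z-I)(Z-aI)Z^{k-1}p}{\alpha^2\ell\,\beta_k}.
\]
Put $\psi_0=\psi_1=0$, and let $\psi$ be the piecewise linear function with $\psi(kh)=\psi_k$. Since $\inf_k\beta_k>0$, Lemma~\ref{lem:interp} applies to $(p,q)$ and $\psi$ when $\alpha$ is large. If $\widetilde\Phi$ is the resulting function, then $G(y)=\ell\widetilde\Phi(-i\alpha y)$ has the required gradients.

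The steps of \eqref{eq:alg} are unique, so $(x_k,y_k)$ is the generated sequence. The saddle point is $(0,0)$, and $\norm{x_k}^2=e^{-\lambda hk}\norm X^2$.
\end{proof}

Let $\Lambda(\kappa,\tau)$ be the supremum of those $\lambda$ for which some scale with $\inf_k\beta_k>0$ gives the second estimate in \eqref{eq:rates} for all initial points and all problems satisfying Assumption~\ref{ass:disc}. Theorems~\ref{thm:dupper} and~\ref{thm:dlower} give the discrete counterpart of Corollary~\ref{cor:cont}.

\begin{corollary}\label{cor:disc}
We have $\sqrt\kappa\,(\Lambda(\kappa,\tau)-1)\to c_*$ as $\kappa\to\infty$, uniformly in $0<\tau\le\kappa^{-1/2}$. In particular, for $s=1/L$ the best guaranteed contraction factor of the gap is
\[
 1-\frac1{\sqrt\kappa}-\frac{c_*+o(1)}\kappa .
\]
The same statements hold for $\norm{x_k-x^*}^2$.
\end{corollary}

\begin{remark}
In the proof of Theorem~\ref{thm:dlower}, the data $F$, $A$ and the sequence $(x_k,y_k)$ depend on the scale only through a lower bound $\underline\beta>0$. The theorem therefore also covers deterministic rules that choose $\beta_k\ge\underline\beta$ from the previous iterates: one runs the rule on the prescribed sequence and defines $G$ afterwards. In all our examples the saddle operator is strongly monotone, so the squared saddle residual obeys the same lower bound, up to a constant factor.
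\end{remark}

\section{Conclusion}\label{sec:concl}

We have shown that, over the scales considered here, the best exponent of the dynamics and the algorithm of \cite{ZXH} is $1+(c_*+o(1))/\sqrt\kappa$, where $1/2<c_*\le1/\sqrt\pi$. Thus their rates can be improved by a faster scale, but only in the second-order term, and the exponent $4/3$ of the uncoupled dynamics is lost already on planar problems. Corollary~\ref{cor:general} shows that a larger leading exponent in continuous time requires a change of the extrapolations, rather than of the damping or the scale.

We do not have a closed form for $c_*$, and we do not know whether the logarithmic factor in the planar bound is necessary. Our improved estimates concern the gap and the primal distance; we make no claim about convergence of the dual variable for scales that violate \eqref{eq:growth}.

\begin{thebibliography}{99}
\setlength{\itemsep}{0pt}

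\bibitem{AAD}
Apidopoulos, V., Aujol, J.-F., Dossal, C.: The differential inclusion modeling FISTA algorithm and optimality of convergence rate in the case $b\le3$. SIAM J. Optim. 28(1), 551--574 (2018)

\bibitem{ABHN}
Attouch, H., Bo\c{t}, R.I., Hulett, D.A., Nguyen, D.-K.: Recovering Nesterov accelerated dynamics from Heavy Ball dynamics via time rescaling. arXiv:2504.15852 (2025)

\bibitem{ACR}
Attouch, H., Chbani, Z., Riahi, H.: Rate of convergence of the Nesterov accelerated gradient method in the subcritical case $\alpha\le3$. ESAIM Control Optim. Calc. Var. 25, 2 (2019)

\bibitem{ADR}
Aujol, J.-F., Dossal, C., Rondepierre, A.: Convergence rates of the heavy ball method for quasi-strongly convex optimization. SIAM J. Optim. 32(3), 1817--1842 (2022)

\bibitem{AM}
Azagra, D., Mudarra, C.: An extension theorem for convex functions of class $C^{1,1}$ on Hilbert spaces. J. Math. Anal. Appl. 446(2), 1167--1182 (2017)

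\bibitem{CSR}
Condat, L., Sadiev, A., Richt\'arik, P.: A Nesterov-accelerated primal-dual splitting algorithm for convex nonsmooth optimization. arXiv:2604.09245 (2026)

\bibitem{GTD}
Goujaud, B., Taylor, A., Dieuleveut, A.: Provable non-accelerations of the heavy-ball method. Math. Program. (2025)

\bibitem{HF}
He, X., Fang, Y.P.: Fast primal-dual methods for convex-concave bilinear saddle point problems: continuous-time dynamics and discrete algorithms. arXiv:2606.18724 (2026)

\bibitem{LRP}
Lessard, L., Recht, B., Packard, A.: Analysis and design of optimization algorithms via integral quadratic constraints. SIAM J. Optim. 26(1), 57--95 (2016)

\bibitem{Nesterov}
Nesterov, Y.: Introductory Lectures on Convex Optimization: A Basic Course. Kluwer Academic Publishers, Boston (2004)

\bibitem{PTtwo}
Pasechnyuk-Vilensky, D., Tak\'a\v c, M.: Two answers on heavy-ball dynamics. arXiv:2610.09912 (2026)

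\bibitem{PTexact}
Pasechnyuk-Vilensky, D., Tak\'a\v c, M.: Exact (non-)accelerations of heavy-ball discretizations. arXiv:2611.13584 (2026)

\bibitem{PS}
Pokutta, S., Stellato, B.: The exact worst-case asymptotic rate of Nesterov acceleration for strongly convex optimization. arXiv:2610.15125 (2026)

\bibitem{THG}
Taylor, A.B., Hendrickx, J.M., Glineur, F.: Smooth strongly convex interpolation and exact worst-case performance of first-order methods. Math. Program. 161, 307--345 (2017)

\bibitem{VFL}
Van Scoy, B., Freeman, R.A., Lynch, K.M.: The fastest known globally convergent first-order method for minimizing strongly convex functions. IEEE Control Syst. Lett. 2(1), 49--54 (2018)

\bibitem{ZF}
Zames, G., Falb, P.L.: Stability conditions for systems with monotone and slope-restricted nonlinearities. SIAM J. Control 6(1), 89--108 (1968)

\bibitem{ZXH}
Zhang, Y.-X., Xiao, Y.-B., He, X.: Accelerated primal-dual dynamics and algorithms for strongly convex-concave bilinear saddle point problems. arXiv:2610.29723 (2026)

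\end{thebibliography}
\end{document}
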